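# Capacity of Two-Step Neural Networks for Composable Associations under Background Firing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Valiant showed that a random network of degree $d=\sqrt n$, with $n$ basis neurons and $n$ relay neurons, can acquire $\tilde\Theta(n^{3/2})$ composable associations, each in one shot, without ever updating the relays. In his analysis only the cue fires at the start of recall. We determine how much capacity is possible when each basis neuron also fires spontaneously during recall, with probability $\varepsilon$.**

**For $d$ between a polylogarithm of $n$ and $\sqrt n$, and $\varepsilon$ between the orders $(\log n)/d^2$ and $1/\log^4 n$, the answer for two-step threshold networks on this random wiring is $d^2/\sqrt\varepsilon$, to within logarithmic factors. It is attained by a one-shot rule with two-valued excitatory synapses, in which each relay receives one bit of feedback during learning. It cannot be exceeded by any choice of real weights and thresholds, however computed. With excitatory weights it cannot be exceeded on any other wiring of the same degree that is fixed before the random items are drawn.**

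**Excitatory networks whose relays are never updated, including both of Valiant's mechanisms, have capacity only $\tilde O(d/\varepsilon)$. Thus for $d=\sqrt n$ and $\varepsilon=1/d$ they hold $\tilde O(n)$ associations, while the two-step optimum is $\tilde\Theta(n^{5/4})$.**

***Keywords*—neural computation; associations; background activity; threshold circuits; lower bounds**

## I. Introduction

An association $X\to Y$ is a subcircuit through which the firing of a set $X$ of neurons makes a set $Y$ fire. Valiant [V17] asked how many associations a sparse random network can acquire if each is learned from one presentation, and if the output of one can serve as the input of another. With direct connections of degree $d$, his Basic Mechanism is limited to about $d^2$. His Expansive Mechanism inserts a layer of relay neurons, each fired by any one of its inputs. For $d=\sqrt n$ it reaches $\tilde\Theta(n^{3/2})$, where the tilde suppresses factors polylogarithmic in $n$. This is about the number of synapses, so there might seem to be little left to improve.

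However, relays that amplify a cue also amplify stray spikes, and cortex is never silent. This raises three questions. How much of the superlinear capacity survives background firing? Can another learning rule preserve more of it? And what is the limit for all rules, including those that use inhibition and unlimited offline computation?

We answer these questions for recall in two steps, in the sparse range $d\le\sqrt n$. As the background rate $\varepsilon$ grows, the capacity of excitatory networks with fixed relays is forced down to $\tilde O(d/\varepsilon)$. Strengthening just the edges on paths from $X$ to $Y$ gives $\tilde\Omega(d^2/\sqrt\varepsilon)$ instead, over the range of rates stated above. Our main theorem is that no setting of the weights beats this square-root law by more than logarithmic factors.

The last statement does not follow from counting synapses, since almost all of them are unused at the optimum. The scarce resource is the sensitivity that a neuron can afford without being set off by the background.

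## II. The Network Model

There is a set $V$ of $n$ *basis* neurons and a set $U$ of $n$ *relays*. A *wiring* consists of forward edges from $V$ to $U$ and backward edges from $U$ to $V$. For a relay $u$, let $I_u$ and $O_u$ be its sets of in-neighbors and out-neighbors. For $y\in V$, let $M_y$ be the set of relays with an edge to $y$. The wiring is *$d$-bounded* if all these sets have size at most $2d$.

A *network* assigns a real weight to each edge and a real threshold to each neuron. When a set $Z\subseteq V$ fires, the relays and then the basis neurons respond according to

$$g_u(Z)=\mathbf 1\Big[\sum_{x\in Z\cap I_u}w_{xu}\ge\theta_u\Big],\qquad F(Z)=\Big\{y:\sum_{u\in M_y}w_{uy}\,g_u(Z)\ge\theta_y\Big\}.$$

The network is *excitatory* if all weights are nonnegative and all thresholds are 1.

Throughout we put $K=\lceil 20\log_2 n\rceil$ and assume that $n$ is sufficiently large and that

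$$K^3\le d\le\sqrt n,\qquad d^{-2}\le\varepsilon\le\tfrac12 .$$

"With high probability" means with probability tending to 1 as $n\to\infty$, uniformly in the other parameters. Constants and powers of $K$ are not optimized.

## III. Relations to Previous Work

The closest work is [V17], from which we take the architecture, the random items and the notion of composability. Apart from a counting bound, its limitations concern two particular learning rules, without background firing. Relay neurons go back to [V94, V05], and the capacity of circuits that use them was simulated in [FV09]. Learning by switching on two-valued synapses is due to Willshaw et al. [WBLH69]. Noisy cues in partially connected nets with one layer of synapses were studied in [GW94].

That a random expansion amplifies input noise, and that a learned expansion can reduce it, was shown by Babadi and Sompolinsky [BS14] for the classification of clustered stimuli under particular choices of weights. Our Theorems 1 and 2 exhibit this effect for associations, and Theorem 3 bounds what any choice of weights can gain from it. Using feedback to select the hidden units that learn is also an established idea [RO05].

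Memory capacity without background firing is studied for general threshold networks in [Ve20] and for sparse codes in [BV21]. Related interference problems arise in computation in superposition [AS24, GKP26], where connectivity is not restricted. In particular, the "output channels" of [AS24] share with our rule the idea of routing an input according to its destination.

Among our tools, the counting argument is classical [C65, BH89], and biased Fourier expansions are treated in [O14]. Anti-concentration was used against depth-two threshold circuits, in a different way, in [KW16].

## IV. Random Wirings and Random Items

In the random wiring $G_{n,d,d}$ of [V17], every forward and backward edge is present independently with probability $p=d/n$.

An *item* is a uniformly random $r$-subset of $V$, independent of the wiring. The size $r$, with $1\le r\le n/2$, may be tuned to $n$, $d$ and $\varepsilon$. In a *composable family* $X_i\to Y_i$, $1\le i\le C$, the $Y_i$ are independent items. Each $X_i$ is either a further independent item or equals some $Y_t$ with $t<i$, and no $Y_t$ is used twice. The pattern of these equalities is fixed in advance. The family is *independent* if there are no such equalities. A mechanism for composable families must handle this case, so we prove the limitations for it.

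## V. Associations under Background Firing

Let $N_\delta$ contain each basis neuron independently with probability $\delta$, and write $N=N_\varepsilon$. Put $X_0=Y_0=\emptyset$.

**Definition 1** A network *$\varepsilon$-realizes* a family if, for every $0\le\delta\le\varepsilon$ and $0\le i\le C$,

$$\Pr\big[F(X_i\cup N_\delta)=Y_i\big]\ge 1-\tfrac1n .$$

The probability is over the background only. The case $\delta=0$ says that $F(X_i)=Y_i$. The case $i=0$ says that background alone recalls nothing. A chain of $t$ associations, with new background added at each stage, is evaluated exactly with probability at least $1-t/n$.

**Definition 2** The *$\varepsilon$-capacity* of a class of networks is the largest $C$ for which there is an $r$ such that, for every pattern of equalities, a composable family of $C$ associations is $\varepsilon$-realized by some network of the class with probability at least $\frac12$ over the wiring and the items. For a learning mechanism, the network must be the one that the mechanism produces.

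## VI. The Path Mechanism

All thresholds are 1 and all weights are initially 0. There is one integer parameter $k$.

*To learn $X\to Y$: for every path $x\to u\to y$ with $x\in X$ and $y\in Y$, set $w_{xu}=1$ and $w_{uy}=1/k$.*

This takes three local steps. First, the neurons of $Y$ mark the relays that project to them. Second, $X$ fires, and each marked relay raises to 1 its weights from firing neurons, and fires if there are any. Third, each neuron of $Y$ raises to $1/k$ its weights from firing relays.

The first step needs a one-bit signal against the direction of the backward edges, carried for example by return connections used only in learning. This signal is an addition to the model of [V17]. Recall uses only the edges of $G_{n,d,d}$. We assume that there is no background firing during learning.

The backward weights obtained are those of the Expansive Mechanism. The difference is that a forward edge stays at 0 until some association uses it.

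## VII. Relations Among $n,d,r,\varepsilon$

The following estimates ignore logarithms and serve only as motivation. An item must have size at least $n/d^2$ to reach every neuron in two steps. At that size each neuron lies in $L=Cr/n\approx C/d^2$ targets, and so has strengthened edges from about $L$ relays.

A fixed relay responds to $d$ basis neurons. Background then gives a target neuron about $\varepsilon Ld$ active inputs. Keeping this number below 1 requires $C\lesssim d/\varepsilon$.

Under the Path Mechanism only about $nL$ forward edges are strengthened, so a relay responds to about $L$ basis neurons. The requirement becomes $\varepsilon L^2\lesssim1$, or $C\lesssim d^2/\sqrt\varepsilon$.

To show optimality we must also exclude larger items, relays that detect coincidences, and weights of both signs that cancel the background.

## VIII. Summary of Results

Under the standing assumptions of Section II we prove the following.

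(I) *For $K/d^2\le\varepsilon\le K^{-4}$, the Path Mechanism on $G_{n,d,d}$ has $\varepsilon$-capacity $\Omega\big(d^2/(\sqrt\varepsilon\,\log^{3/2}n)\big)$* (Theorem 1).

(II) *Excitatory networks with fixed relays and $|M_y|\le2d$ have $\varepsilon$-capacity $O\big((d/\varepsilon)\log^4n\big)$* (Theorem 2).

(III) *Networks on $G_{n,d,d}$ with arbitrary real weights and thresholds have $\varepsilon$-capacity $O\big((d^2/\sqrt\varepsilon)\log^8n\big)$. The same bound holds for excitatory networks on any $d$-bounded wiring fixed in advance* (Theorem 3).

For $d=\sqrt n$ this gives:

| Background rate $\varepsilon$ | Fixed relays, excitatory | Two-step optimum on $G_{n,d,d}$ |
|---|---|---|
| $K/n$ | $\tilde O(n^{3/2})$ | $\tilde\Theta(n^{3/2})$ |
| $n^{-1/2}$ | $\tilde O(n)$ | $\tilde\Theta(n^{5/4})$ |
| $K^{-4}$ | $\tilde O(n^{1/2})$ | $\tilde\Theta(n)$ |

## IX. Some Probabilistic and Combinatorial Inequalities

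The first two propositions are standard.

**Proposition 1** (Chernoff bounds; see [H63]) *Let $\xi$ have mean $\mu$ and be either hypergeometric or a sum of independent $\{0,1\}$ variables.*

*(i) For $t>0$, $\Pr[\xi\ge t]\le(e\mu/t)^t$. This is at most $2^{-t}$ if $t\ge6\mu$.*

*(ii) $\Pr[\xi\le\mu/2]\le e^{-\mu/8}$ and $\Pr[\xi\ge2\mu]\le e^{-\mu/3}$.*

**Proposition 2** (Kolmogorov–Rogozin [R61]) *Let $Q(\xi;t)=\sup_z\Pr[z\le\xi\le z+t]$. There is an absolute constant $A$ such that, for independent real $\xi_1,\dots,\xi_m$ and $0<t_1,\dots,t_m\le t$,*

$$Q\Big(\sum_j\xi_j;t\Big)\le At\Big(\sum_jt_j^2\big(1-Q(\xi_j;t_j)\big)\Big)^{-1/2}.$$

The next proposition will dispose of large items.

**Proposition 3** *Fix a feedforward circuit $F$ in which only the weights and thresholds of at most $2n$ threshold gates, each of fan-in at most $2d$, are adjustable. If $C<n^2$ and $Cr\ge Knd$, then with high probability over an independent family, no adjustment gives $F(X_i)=Y_i$ for all $i$.*

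**Proof** Fix the $X_i$. A gate has VC dimension at most $2d+1\le3d$, so by Sauer's lemma it has at most $(C+1)^{3d}$ behaviors on $C$ given inputs. Taking the gates in order, the sequence $(F(X_i))_i$ has at most $(C+1)^{6nd}\le2^{0.6Knd}$ possible values. The sequence $(Y_i)_i$ is uniform over $\binom nr^C\ge2^{Cr}\ge2^{Knd}$ values. ∎

Identify a subset of $V$ with its indicator vector $z$. The functions

$$\chi_S(z)=\prod_{x\in S}\frac{z_x-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}},\qquad S\subseteq V,$$

form an orthonormal basis for the law of $N$. Write $g=\sum_S\hat g(S)\chi_S$. Define the *response* of relay $u$ to a set $X$ as

$$\Delta_u(X)=\Pr[g_u(N\cup X)\ne g_u(N)].$$

**Proposition 4** *If $|X\cap I_u|=j$, then*

$$\Delta_u(X)^2\le\varepsilon^{-j}\sum_{\emptyset\ne S\subseteq X\cap I_u}\hat g_u(S)^2 .$$

**Proof** We may assume $X\subseteq I_u$. Let $\lambda=\sqrt{(1-\varepsilon)/\varepsilon}$. For every set $X'$,

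$$\mathbb E\,g_u(N\cup X')-\mathbb E\,g_u(N)=\sum_{\emptyset\ne S\subseteq X'}\hat g_u(S)\lambda^{|S|}.$$

Split $X$ into $X^+$, where $w_{xu}\ge0$, and the remainder $X^-$. If adding $X$ turns $u$ on, then so does adding $X^+$. Adding $X^+$ never turns $u$ off, so the probability that it turns $u$ on is $\mathbb E\,g_u(N\cup X^+)-\mathbb E\,g_u(N)$. In the same way, adding $X$ turns $u$ off with probability at most $\mathbb E\,g_u(N)-\mathbb E\,g_u(N\cup X^-)$. Hence

$$\Delta_u(X)\le\sum_{\emptyset\ne S\subseteq X}|\hat g_u(S)|\lambda^{|S|}.$$

Apply Cauchy–Schwarz, using $\sum_{S\subseteq X}\lambda^{2|S|}=(1+\lambda^2)^j=\varepsilon^{-j}$. ∎

Background that reaches a neuron along two paths may cancel, so we keep track of the inputs that reach it along only one. For a backward edge $(u,y)$, define the *private inputs*

$$P_{uy}=I_u\setminus\bigcup_{u'\in M_y\setminus\{u\}}I_{u'} .$$

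**Proposition 5** *With high probability $G_{n,d,d}$ has the following properties.*

*(i) It is $d$-bounded.*

*(ii) For all $x,y\in V$ there are at most $K$ paths $x\to u\to y$.*

*(iii) For every relay $u$ and every $B\subseteq O_u$ with $|B|=K$, at most $K^4$ members of $I_u$ lie outside $\bigcup_{y\in B}P_{uy}$.*

**Proof** Part (i) follows from Proposition 1(ii). The path count in (ii) is binomial with mean $np^2\le1$. So are $|M_y\cap M_{y'}|$ for $y\ne y'$ and $|I_u\cap I_{u'}|$ for $u\ne u'$. By Proposition 1(i), all of these are at most $K$ except with probability $3n^22^{-K}$.

For (iii), fix backward edges satisfying these bounds, and fix $u$ and $B$. Let $U'$ consist of the relays other than $u$ that project to at least two members of $B$. Then $|U'|\le K^3/2$, and the sets $M_y\setminus(U'\cup\{u\})$, $y\in B$, are disjoint. Call $x$ *spoiled* if it has an edge to $u$ and an edge into each of these $K$ sets.

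Since $p\le1/d$, we have $(1-p)^{2d}\ge0.1$. So each $x$ is spoiled with probability at most $p(0.9)^K\le pn^{-3}$, independently of the others. The probability that at least $K$ are spoiled is at most $(dn^{-3})^K$. There are at most $n(2d)^K$ choices of $(u,B)$, so with high probability each has fewer than $K$ spoiled neurons.

A member of $I_u$ outside $\bigcup_{y\in B}P_{uy}$ is either spoiled or lies in $I_u\cap I_{u'}$ for some $u'\in U'$. There are at most $K+K^4/2\le K^4$ such members. ∎

Given a network, put

$$v_{uy}=\sum_{S:\ S\cap P_{uy}\ne\emptyset}\hat g_u(S)^2 .$$

This is the expected conditional variance of $g_u(N)$ given the background outside $P_{uy}$. The last proposition says that a neuron has a bounded budget of sensitivity to spread over its relays, whatever its weights.

**Proposition 6** *Suppose the wiring satisfies Proposition 5(ii). For every network and every $y\in V$ there are numbers $a_{uy}\in[0,1]$, $u\in M_y$, with $\sum_ua_{uy}^2v_{uy}\le10K$, such that for all $X\subseteq V$,*

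$$\big|\Pr[y\in F(N\cup X)]-\Pr[y\in F(N)]\big|\le\tfrac14+\sum_{u\in M_y}a_{uy}\Delta_u(X).$$

**Proof** Drop the subscript $y$. Give relays with $w_u=0$ the value $a_u=0$ and ignore them. If the others have $\sum v_u\le10K$, take $a_u=1$ and use the union bound.

Otherwise, by continuity, there is a $t>0$ for which $a_u=\min(1,|w_u|/t)$ satisfies $\sum a_u^2v_u=10K$. Let $T=\sum w_ug_u(N)$ and $T'=\sum w_ug_u(N\cup X)$. If $|T-T'|\ge t$, then the relays that change have total $a_u$ at least 1. By Markov's inequality this has probability at most $\sum a_u\Delta_u(X)$. If $y$ changes while $|T-T'|<t$, then $|T-\theta_y|\le t$. It remains to show that $\Pr[|T-\theta_y|\le t]\le\frac14$.

Condition on the background outside $\bigcup_uP_{uy}$. The $g_u(N)$ become independent. Let $R_u\le\frac14$ be their conditional variances, and let $R=\sum a_u^2R_u$. Apply Proposition 2 with interval length $2t$ and with $t_u=ta_u/2$. Since $t_u<|w_u|$, we have $1-Q(w_ug_u;t_u)\ge R_u$. The conditional probability that $|T-\theta_y|\le t$ is therefore at most $4A/\sqrt R$.

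Now $\mathbb E R=10K$, and $R_u$ depends only on the background in $I_u$. Each nonempty $S$ is contained in at most $K$ of the sets $I_u$, $u\in M_y$. Applying Cauchy–Schwarz to each Fourier coefficient of $R$ gives

$$\operatorname{Var}R\le K\sum_u\operatorname{Var}(a_u^2R_u)\le\tfrac K4\,\mathbb ER=\tfrac52K^2 .$$

By Chebyshev's inequality $\Pr[R<5K]\le\frac1{10}$. The required probability is at most $\frac1{10}+4A/\sqrt{5K}\le\frac14$. ∎

## X. Realizing Associations by the Path Mechanism: Possibilities

**Theorem 1** *Let $K/d^2\le\varepsilon\le K^{-4}$, $r=\lceil8Kn/d^2\rceil$, $k=2K$, and*

$$C\le 2^{-14}\,\frac{d^2}{K^{3/2}\sqrt\varepsilon}.$$

*For any pattern of equalities, with high probability the Path Mechanism on $G_{n,d,d}$ $\varepsilon$-realizes a composable family of $C$ associations.*

**Proof** Put $\kappa=nrp^2$ and $\Lambda=1/(200\sqrt{\varepsilon K})$. The hypotheses give

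$$8K\le\kappa\le9K,\quad 8K\le r\le9\varepsilon n,\quad rp\le1,\quad \Lambda\ge K,\quad \frac{Cr}n\le\frac\Lambda6,\quad \varepsilon\Lambda=o(1),$$

and $C\le n^{3/2}$. The network is monotone. It therefore suffices to show (A) that $Y_i\subseteq F(X_i)$, and (B) that $F(X_i\cup N)\subseteq Y_i$ with probability at least $1-1/n$.

(A) Fix the items and $y\in Y_i$. Each relay lies on a path from $X_i$ to $y$ with probability $p(1-(1-p)^r)\ge rp^2/2$, independently. The expected number of such relays is at least $4K$, so there are at least $k$ except with probability $e^{-K/2}\le n^{-14}$. Each of them fires on $X_i$ and contributes $1/k$ to $y$. A union bound over $(i,y)$ proves (A).

(B) Fix $0\le i\le C$ and put $Z=X_i\cup N$. For now take probabilities over the items, the background and the wiring together. Define

$$W_y=\bigcup_{s:\ y\in Y_s}X_s,\qquad \Gamma_x=\bigcup_{s:\ x\in X_s}Y_s .$$

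We claim that, except with probability $O(n2^{-K})$,

$$|W_y|,|\Gamma_x|\le\Lambda r\ \text{ for all }x,y,\qquad |Z|\le15\varepsilon n,\qquad |Z\cap W_y|\le\frac r{108}\ \text{ for all }y\notin Y_i. \tag{1}$$

The $X_s$ are mutually independent, and so are the $Y_s$. By Proposition 1(i), we may assume that every neuron lies in at most $\Lambda$ of each, which gives the first assertion. The second holds because $|N|\le6\varepsilon n$ except with probability $2^{-6\varepsilon n}\le2^{-K}$.

For the third, let $W^*$ be the union of the sets $X_s$, $s\ne i$, for which either $y\in Y_s$ or the pattern equates $X_i$ with $Y_s$. This set is determined by items other than $X_i$. It contains $W_y$ when $y\notin Y_i$, and it has size at most $2\Lambda r$ when $y$ lies in at most $\Lambda$ targets. Given any value of $W^*$ of at most that size, both $|X_i\cap W^*|$ and $|N\cap W^*|$ have mean at most $18\varepsilon\Lambda r=o(r)$. By Proposition 1(i), each exceeds $r/216$ with probability at most $(o(1))^{r/216}\le2^{-K}$. This proves the claim.

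Now fix items and background satisfying (1), and fix $y\notin Y_i$. Suppose relay $u$ contributes to $y$ on input $Z$. Since $(u,y)$ was strengthened, there is a path $x'\to u\to y$ with $x'\in W_y$. Since $u$ fires, there is a path $x\to u\to y'$ with $x\in Z$ and $y'\in\Gamma_x$.

If $x\in W_y$, then $u$ lies on a path from $Z\cap W_y$ to $y$. If $x\notin W_y$, then $x\ne x'$ and $y'\ne y$, so the two paths use four distinct edges. Whether $u$ contributes depends only on the edges at $u$. The number of contributing relays is thus a sum of independent indicators, with mean at most

$$np^2|Z\cap W_y|+np^4|Z|(\Lambda r)^2\le\frac\kappa{108}+15\varepsilon\kappa^2\Lambda^2\le\frac K6 .$$

It reaches $K=k/2$ with probability at most $2^{-K}$.

Altogether $F(Z)\not\subseteq Y_i$ with probability $O(n2^{-K})=O(n^{-19})$. By Markov's inequality, the conditional probability of this event given the wiring and the items exceeds $1/n$ with probability $O(n^{-18})$. A union bound over $i$ proves (B). ∎

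**Corollary 1.1** *For $d=\sqrt n$, the Path Mechanism has $\varepsilon$-capacity $\Omega(n^{3/2}/\log^2n)$ at $\varepsilon=K/n$, and its $\varepsilon$-capacity is superlinear in $n$ throughout $K/n\le\varepsilon\le K^{-4}$.*

**Proof** Substitute in Theorem 1. At $\varepsilon=K^{-4}$ the bound is $2^{-14}n\sqrt K$. ∎

The first of these bounds has the order obtained in [V17] without background.

## XI. Realizing Associations with Fixed Relays: Limitations

In this section the relays may be arbitrary in number and may compute arbitrary monotone functions. They could, for example, be the outputs of a fixed excitatory circuit of any depth.

**Theorem 2** *Let the $g_u$ be monotone Boolean functions and let $|M_y|\le2d$ for all $y$, with these functions and sets fixed before the items are drawn. Let $r\le n/2$ and $C\ge K^4d/\varepsilon$. With high probability, no nonnegative backward weights, with thresholds 1, $\varepsilon$-realize an independent family of $C$ associations.*

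**Proof** By discarding associations, assume $C=\lceil K^4d/\varepsilon\rceil<n^2$. Put $m=\lfloor\varepsilon n/(2r)\rfloor$. If $m<K^2$, then $Cr\ge K^2nd/2$ and Proposition 3 applies. So assume $m\ge K^2$.

Fix the targets. Choose $y$ to maximize the size $\ell$ of $\mathcal I=\{i:y\in Y_i\}$. Then $\ell\ge Cr/n$, so $\ell m\ge K^4d/4$. For $u\in M_y$, let $q_u$ be the probability that a random item fires $u$. Call $u$ *common* if $q_u\ge K/m$. Call the other relays *rare* if $q_u<1/(dK)$, and *intermediate* otherwise.

A random item fires some rare relay with probability at most $2/K$. So with high probability at least $\ell/2$ of the $X_i$, $i\in\mathcal I$, fire none. Also with high probability, each intermediate $u$ is fired by at most $6\ell q_u+K\le q_u(6\ell+dK^2)$ of the $X_i$, $i\in\mathcal I$. Assume both events, and suppose that some weights $\varepsilon$-realize the family.

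Let $N^*$ be the union of $m$ new independent items. Both $N^*$ and $N$ are uniform given their sizes, and $|N^*|\le\varepsilon n/2$. They can therefore be coupled so that $N^*\subseteq N$ except with probability $e^{-\varepsilon n/8}\le1/n$. Hence $y$ fires on $N^*$ with probability at most $2/n$.

By monotonicity, $u$ fires on $N^*$ with probability at least $1-e^{-mq_u}$. Thus all common relays fire except with probability $2de^{-K}\le1/n$. Their total weight is consequently $1-\theta$ for some $\theta>0$, and the intermediate relays supply weight at least $\theta$ with probability at most $3/n$.

For intermediate $u$ put $a_u=\min(1,w_{uy}/\theta)$. For these relays $1-e^{-mq_u}\ge mq_u/(2K)$, so, summing over them,

$$\frac m{2K}\sum_ua_uq_u\le\mathbb E\sum_ua_ug_u(N^*)\le1+2d\cdot\frac3n\le2 .$$

On the other hand, if $i\in\mathcal I$ and $X_i$ fires no rare relay, then $y\in F(X_i)$ forces $\sum_ua_ug_u(X_i)\ge1$. Summing over these $i$ gives

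$$\frac\ell2\le(6\ell+dK^2)\frac{4K}m\le\frac{24\ell}K+\frac{16\ell}K,$$

a contradiction. ∎

**Corollary 2.1** *The Basic and Expansive Mechanisms of [V17] have $\varepsilon$-capacity $\tilde O(d/\varepsilon)$, for every item size, synaptic strength and forward degree.*

**Proof** Their modifiable synapses read single neurons and fixed disjunctions, respectively. With high probability each neuron has at most $2d$ such synapses. ∎

## XII. Realizing Associations with Arbitrary Weights: Limitations

Now both layers of weights may depend in any way on the wiring and on all the items.

**Theorem 3** *Let $r\le n/2$ and $C\ge K^8d^2/\sqrt\varepsilon$, and draw an independent family of $C$ associations.*

*(a) With high probability, no network on $G_{n,d,d}$ $\varepsilon$-realizes it.*

*(b) For any $d$-bounded wiring fixed before the items are drawn, with high probability no excitatory network on that wiring $\varepsilon$-realizes it.*

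**Proof** Part (A) records properties of the items that do not involve the weights. Part (B) uses them to bound the total response that any network can deliver to the targets. Parts (C) and (D) show that realizing the family would require more.

Fix a $d$-bounded wiring, satisfying Proposition 5 in case (a). Assume $C=\lceil K^8d^2/\sqrt\varepsilon\rceil<n^2$, and put

$$L=\frac{Cr}n,\qquad\rho=\frac{2rd}n .$$

If $\rho>\sqrt\varepsilon/K^6$, then $Cr\ge K^2nd/2$ and Proposition 3 applies. So assume

$$\rho\le\sqrt\varepsilon/K^6. \tag{2}$$

(A) An item meets a given set of size at most $2d$ in at least $j$ points with probability at most $\rho^j$. Let $J$ be the least nonnegative integer with $2d\rho^{J+1}<1/K$. Then $J\le K$.

A *demand* is a pair $(i,y)$ with $y\in Y_i$. There are $nL$ demands. A demand is *crowded* if $|X_i\cap I_u|>J$ for some $u\in M_y$. Given the targets, each demand is crowded with probability less than $1/K$. So with high probability at most $nL/4$ are crowded.

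If $J=0$, an uncrowded demand has no path from $X_i$ to $y$. Then $y$ responds identically to $X_i$ and to $\emptyset$, and the family is not realized. So assume $J\ge1$. The choice of $J$ gives $2d\rho\ge2d\rho^J\ge1/K$, and hence

$$\rho^{-J}\le2dK,\qquad L=\frac{C\rho}{2d}\ge\frac{K^8d\rho}{2\sqrt\varepsilon}\ge\frac{K^7}4 . \tag{3}$$

Put $b_j=6L\rho^j+K$. With high probability the following hold for all $1\le j\le J$.

* **(E1)** For each backward edge $(u,y)$, at most $b_j$ indices $i$ have $y\in Y_i$ and $|X_i\cap I_u|\ge j$.
* **(E2)** For each forward edge $(x,u)$, at most $Kb_j$ demands $(i,y)$ have $y\in O_u$, $x\in X_i$ and $|X_i\cap I_u|\ge j$.

Indeed, the count in (E1) is binomial with mean at most $L\rho^j$. For (E2), an index $i$ satisfies $x\in X_i$, $|X_i\cap I_u|\ge j$ and $Y_i\cap O_u\ne\emptyset$ with probability at most $(r/n)\rho^{j-1}\cdot\rho$. The number of such indices is again binomial with mean at most $L\rho^j$. Each of these at most $4ndK$ counts exceeds its $b_j$ with probability at most $2^{-K}$. Finally, $|Y_i\cap O_u|\le K$ for all $i$ and $u$, except with probability $nC\rho^K$.

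From now on fix items with all these properties. By (2) and (3),

$$b_1\le10L/K^6 . \tag{4}$$

(B) Consider any network and any sets $H_u\subseteq I_u$, and put

$$\tau_u^2=\sum_{S\not\subseteq H_u}\hat g_u(S)^2 .$$

Let $a_{uy}\ge0$ satisfy $\sum_{u\in M_y}a_{uy}^2\tau_u^2\le10K^2$ for every $y$. Let $\mathcal D$ be a set of uncrowded demands $(i,y)$, each having $X_i\cap H_u=\emptyset$ for all $u\in M_y$. We show that

$$\sum_{(i,y)\in\mathcal D}\ \sum_{u\in M_y}a_{uy}\Delta_u(X_i)\le\frac{64\,nL}{K^{9/2}} . \tag{5}$$

Terms with $X_i\cap I_u=\emptyset$ vanish. By Proposition 4, so do terms with $\tau_u=0$, since no nonempty subset of $X_i$ is contained in $H_u$. Divide the remaining triples $(i,y,u)$ into classes $\mathcal T_1,\dots,\mathcal T_J$ according to $j=|X_i\cap I_u|$.

By (E1), each backward edge occurs in at most $b_j$ triples of $\mathcal T_j$. Therefore

$$\sum_{\mathcal T_j}a_{uy}^2\tau_u^2\le10K^2nb_j .$$

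Next fix $u$ and a set $S\subseteq I_u$ with $S\not\subseteq H_u$. Applying (E2) to any one element of $S$ shows that at most $Kb_j$ triples of $\mathcal T_j$ with this $u$ have $S\subseteq X_i$. Proposition 4 then gives

$$\sum_{\mathcal T_j}\frac{\Delta_u(X_i)^2}{\tau_u^2}\le\sum_{u:\ \tau_u>0}\frac{\varepsilon^{-j}Kb_j}{\tau_u^2}\sum_{S\not\subseteq H_u}\hat g_u(S)^2\le\varepsilon^{-j}Knb_j .$$

By Cauchy–Schwarz within each class, the left side of (5) is at most

$$\sqrt{10}\,K^{3/2}n\sum_{j=1}^J(6L\rho^j+K)\,\varepsilon^{-j/2}.$$

By (2), $\sum_j6L(\rho/\sqrt\varepsilon)^j\le12L/K^6$. Since $\varepsilon^{-1/2}\le1/\rho$, the bounds (3) give

$$K\sum_{j=1}^J\varepsilon^{-j/2}\le\frac K{\sqrt\varepsilon}\sum_{j=1}^J\rho^{1-j}\le\frac{2K\rho^{1-J}}{\sqrt\varepsilon}\le\frac{4K^2d\rho}{\sqrt\varepsilon}\le\frac{8L}{K^6}.$$

As $20\sqrt{10}<64$, this proves (5).

(C) For (a), suppose that some network $\varepsilon$-realizes the family. Take the numbers $a_{uy}$ from Proposition 6. Every demand then has

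$$\sum_{u\in M_y}a_{uy}\Delta_u(X_i)\ge1-\frac2n-\frac14\ge\frac12 . \tag{6}$$

If $|O_u|<K$, put $B_u=O_u$ and $H_u=\emptyset$. Otherwise let $B_u$ consist of the $K$ members $y$ of $O_u$ with smallest $v_{uy}$, and put $H_u=I_u\setminus\bigcup_{y\in B_u}P_{uy}$. By Proposition 5(iii), $|H_u|\le K^4$.

Suppose $y\in O_u\setminus B_u$. Every $S\subseteq I_u$ with $S\not\subseteq H_u$ meets $P_{uy'}$ for some $y'\in B_u$, so

$$\tau_u^2\le\sum_{y'\in B_u}v_{uy'}\le Kv_{uy}.$$

Reset $a_{uy}$ to 0 whenever $y\in B_u$. Then $\sum_ua_{uy}^2\tau_u^2\le10K^2$ for every $y$.

Discard the crowded demands. Also discard every demand $(i,y)$ that has a path $x\to u\to y$ with $x\in X_i$ and with $y\in B_u$ or $x\in H_u$. By (E1), (E2) and (4), the number of the latter is at most

$$nK\cdot b_1+nK^4\cdot Kb_1\le20nL/K .$$

The remaining set $\mathcal D$ has at least $nL/2$ members and satisfies the hypothesis of (B). For its members the reset affected only terms with $\Delta_u(X_i)=0$, so (6) still holds. The left side of (5) is therefore at least $nL/4$, a contradiction.

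(D) For (b), suppose that an excitatory network $\varepsilon$-realizes the family. Take $H_u=\emptyset$ and $a_{uy}=\min(1,w_{uy})$, and put $\pi_u=\mathbb E\,g_u(N)$. Then $\tau_u^2=\pi_u(1-\pi_u)$. Since $y$ fires on $N$ with probability at most $1/n$,

$$\sum_ua_{uy}^2\tau_u^2\le\sum_ua_{uy}\pi_u\le1+\frac{2d}n\le2 .$$

For a demand $(i,y)$, recall without background gives $\sum_ua_{uy}g_u(X_i)\ge1$. If $g_u(X_i)=1$, then $X_i$ meets $I_u$, and $\Delta_u(X_i)=1-\pi_u$ by monotonicity. Thus

$$\sum_{u\in M_y}a_{uy}\Delta_u(X_i)\ge1-\sum_{u\in M_y:\ X_i\cap I_u\ne\emptyset}a_{uy}\pi_u .$$

Let $\mathcal D$ be the set of uncrowded demands. Summing over $\mathcal D$ and using (E1) and (4), the left side of (5) is at least $\frac34nL-2nb_1\ge\frac12nL$, again a contradiction. ∎

**Corollary 3.1** *For $K^3\le d\le\sqrt n$ and $K/d^2\le\varepsilon\le K^{-4}$, the class of all networks on $G_{n,d,d}$ has $\varepsilon$-capacity $\tilde\Theta(d^2/\sqrt\varepsilon)$. The Path Mechanism attains it to within logarithmic factors.*

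**Proof** Combine Theorems 1 and 3(a). ∎

## XIII. Conclusion

Without background firing, fixed relays already reach the counting bound at $d=\sqrt n$, to within logarithmic factors. With background firing in the range of Theorem 1, letting the relays learn gains a factor $\tilde\Omega(d\sqrt\varepsilon)$ over every excitatory network with fixed relays. After that, inhibition, graded weights and offline optimization together gain only logarithmic factors on the random wiring. This gives a quantitative reason for plasticity to spread from the outgoing synapses of a neuron to its incoming ones. Such spread has been observed in cultured neurons [TZBP00], though we do not claim that cortex uses the Path Mechanism.

The theorems do not cover recall in more than two steps with plastic intermediate layers, degrees above $\sqrt n$, or background firing during learning. We also do not know whether Theorems 2 and 3(b) remain true with negative weights.

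## References

[AS24] Adler, M. & Shavit, N. (2024). On the complexity of neural computation in superposition. arXiv:2409.15318.

[BH89] Baum, E. B. & Haussler, D. (1989). What size net gives valid generalization? *Neural Computation*, 1, 151–160.

[BS14] Babadi, B. & Sompolinsky, H. (2014). Sparseness and expansion in sensory representations. *Neuron*, 83, 1213–1226.

[BV21] Baldi, P. & Vershynin, R. (2021). A theory of capacity and sparse neural encoding. arXiv:2102.10148.

[C65] Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, EC-14, 326–334.

[FV09] Feldman, V. & Valiant, L. G. (2009). Experience-induced neural circuits that achieve high capacity. *Neural Computation*, 21, 2715–2754.

[GKP26] Garg, N., Kleinberg, J. & Peng, K. (2026). How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

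[GW94] Graham, B. & Willshaw, D. (1994). Capacity and information efficiency of a brain-like associative net. *Advances in Neural Information Processing Systems*, 7, 513–520.

[H63] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.

[KW16] Kane, D. M. & Williams, R. (2016). Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. *Proc. 48th ACM STOC*.

[O14] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

[R61] Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.*, 6, 97–99.

[RO05] Roelfsema, P. R. & van Ooyen, A. (2005). Attention-gated reinforcement learning of internal representations for classification. *Neural Computation*, 17, 2176–2214.

[TZBP00] Tao, H. W., Zhang, L. I., Bi, G. & Poo, M. (2000). Selective presynaptic propagation of long-term potentiation in defined neural networks. *J. Neuroscience*, 20, 3233–3243.

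[V94] Valiant, L. G. (1994). *Circuits of the Mind*. Oxford University Press.

[V05] Valiant, L. G. (2005). Memorization and association on a realistic neural model. *Neural Computation*, 17, 527–555.

[V17] Valiant, L. G. (2017). Capacity of neural networks for lifelong learning of composable tasks. *Proc. 58th IEEE FOCS*. doi:10.1109/FOCS.2017.41.

[Ve20] Vershynin, R. (2020). Memory capacity of neural networks with threshold and ReLU activations. arXiv:2001.06938.

[WBLH69] Willshaw, D. J., Buneman, O. P. & Longuet-Higgins, H. C. (1969). Non-holographic associative memory. *Nature*, 222, 960–962.
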